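# On the Failure of Generic Non-Degeneracy in Time-Varying Open-Loop Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-degenerate differential Nash equilibria are isolated and structurally stable, and non-degeneracy is generic in finite dimensions. We show that it is not generic in finite-horizon open-loop differential games with time-varying data. For every $k$ we give a two-player game with scalar state and controls such that every $C^4$-small nonlinear perturbation of its dynamics and costs has a $k$-parameter family of continuous strict global Nash equilibria. We also determine the generic equilibrium set of linear-quadratic games that have $C^2$ coefficients and costs strongly convex in each player's own strategy. Each time at which the matrix coupling the players' controls is singular carries a sign. On an open dense set of such games, a walk driven by these signs decides whether an equilibrium exists. When one does, the equilibria form an affine space whose dimension is the sum of the signs, and they are non-degenerate exactly when the matrix is never singular.

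## I. Introduction

Competition between agents who steer a common dynamical system is often modeled as an open-loop differential game. Prediction and incentive design in such a model rely on equilibria being locally unique and insensitive to modeling error. Ratliff, Burden and Sastry [1] showed that one condition, non-degeneracy, guarantees both properties on finite- and infinite-dimensional strategy spaces. Their running example has a line of degenerate equilibria, which an arbitrarily small perturbation removes. They note that non-degeneracy is generic in finite dimensions. We ask whether it is generic in the differential games that motivate the infinite-dimensional part of their theory.

Genericity was proved for finite-dimensional games in [2] and for the zero-sum subclass in [3]. The classical theory of finite-horizon linear-quadratic (LQ) games [4]–[6] assumes that the matrix $R$ multiplying the controls in the first-order conditions is invertible. Existence and uniqueness then fail only for exceptional data. Sun and Yong [7] characterize equilibria without this assumption but do not count them. Bressan and Nguyen [8] establish generic properties of first-order mean field games, and Wang [9] finds generic non-existence in a stochastic game with a constant singular coupling matrix. On an infinite horizon, robust indeterminacy is well known and is counted by a winding number [10], [11]. That count has no direct analogue on a finite horizon, where the linearized equilibrium operator has index zero whenever it is Fredholm on $L^2$.

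We show that continua of equilibria persist on a finite horizon nonetheless. If $\det R(t)$ changes sign, no small perturbation of the coefficients can prevent it from vanishing. Each simple zero generically either adds a degree of freedom or imposes a constraint, and an explicit exponent decides which. This leads to the equilibrium set of a generic LQ game with $C^2$ coefficients and strongly convex individual problems, for any number of players and any dimensions (Theorem 1). Continua of every finite dimension, non-existence, and unique but degenerate equilibria each occur on open sets of games.

The continua are not an artifact of the LQ class. In our main example they survive all $C^4$-small perturbations of the dynamics and costs (Theorem 2). The persisting equilibria are continuous in time, so they do not come from switching between equilibria of a static game. The same example gives a positive lower bound on the incentive needed to isolate an equilibrium.

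The local mechanisms are classical. They appear in integral equations of the third kind [12], in singular boundary value problems [13], in the spectral theory of the Cesàro operator [14], and at folded singularities of constrained equations [15]. Such singularities have also been linked to indeterminacy in macroeconomic models [16]. To our knowledge, the generic classification of Nash equilibria and the persistence theorem are new.

Section II formulates the games. Section III treats generic LQ games, and Section IV treats nonlinear perturbations. Section V applies the results to incentive design, and Section VI discusses their scope. Standard facts are collected in the Appendix.

## II. Game Formulation

There are $n\ge2$ players. Player $i$ chooses $u_i\in L^2([0,T],\mathbb R^{m_i})$, and we write $u=(u_1,\dots,u_n)$ and $m=\sum_i m_i$. The state $x(t)\in\mathbb R^d$ and the costs are given by
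$$\dot x=h(t,x,u),\quad x(0)=x_0,\qquad f_i(u)=\int_0^T\ell_i(t,x,u)\,dt+g_i(x(T)).$$
A profile is a *Nash equilibrium* if no player can lower their cost by a unilateral deviation. The following notions are from [1].

**Definition 1.** For costs of class $C^2$, the *differential game form* is $\omega=(D_1f_1,\dots,D_nf_n)$, regarded as a map of $L^2$ to itself. A zero of $\omega$ is a *differential Nash equilibrium* if each $D^2_{ii}f_i$ is positive-definite there, that is, bounded below by a positive multiple of the identity. It is *non-degenerate* if in addition $d\omega$ is an isomorphism of $L^2$.

**Remark 1.** The model in [1] has terminal costs only and a globally Lipschitz $h$. Each $f_i$ is then locally Lipschitz in the $L^1$ norm. This is incompatible with the quadratic growth in $L^2$ that holds at a differential Nash equilibrium, as deviations with fixed $L^2$ norm and shrinking support show. We therefore include running costs.

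An *LQ game* has
$$h=Ax+Bu+e,\qquad g_i=\tfrac12x^\top P_ix+b_i^\top x,$$
$$\ell_i=\tfrac12x^\top Q_ix+u^\top S_ix+\tfrac12u^\top R_iu+a_i^\top x+r_i^\top u,$$
with $P_i,Q_i,R_i$ symmetric. The coefficients of $h$ and $\ell_i$ are $C^2$ functions of $t$. We give the data the $C^2$ topology. Let $\mathcal G$ be the open set of LQ games in which every $D^2_{ii}f_i$ is positive-definite. For a game in $\mathcal G$, the Nash equilibria, the differential Nash equilibria and the zeros of $\omega$ coincide.

Let $E_i$ be the orthogonal projection of $\mathbb R^m$ onto player $i$'s coordinates. Stack the state and the costates as $z=(x,p_1,\dots,p_n)\in\mathbb R^N$, where $N=(n+1)d$. The costate formula for $D_if_i$ gives $\omega(u)=d\omega\,u+\omega(0)$, where $\omega(0)$ is a $C^2$ function of $t$ and
$$d\omega\,u=Ru+Cz,\qquad \dot z=Fz+Gu,\qquad x(0)=0,\quad p_i(T)=P_ix(T).\tag{1}$$
Here
$$R=\sum_iE_iR_i,\qquad Cz=\sum_iE_i(S_ix+B^\top p_i),$$
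$$Fz=\big(Ax,\,(-A^\top p_i-Q_ix)_{i=1}^n\big),\qquad Gu=\big(Bu,\,(-S_i^\top u)_{i=1}^n\big).$$
In particular,
$$CG=\sum_iE_i(S_iB-B^\top S_i^\top).\tag{2}$$

The map $u\mapsto z$ is bounded from $L^2$ to the Sobolev space $H^1$, and hence compact into $L^2$. Testing $D_{ii}^2f_i$ on controls concentrated near a time $t$ shows that the diagonal blocks of $R(t)$ are positive-definite. The full matrix $R(t)$ may still be singular.

**Example 1 (Drifting Coupling).** Take two players with scalar controls, $\dot x=u_2$, $x_0=0$, $g_i=0$, and
$$\ell_1=\tfrac12u_1^2-(1-\alpha(t))u_1u_2+\beta(t)xu_1,\qquad \ell_2=\tfrac12u_2^2-u_1u_2.\tag{3}$$
Both operators $D^2_{ii}f_i$ equal the identity, and $\det R=\alpha$. When $\alpha=\beta=0$, the degenerate Betty–Sue game of [1] is played at every instant. In general the equilibrium conditions are
$$u_1=u_2=\dot x,\qquad \alpha\dot x+\beta x=0.$$

Let $\Gamma_k$ be the game with $T=k\pi$, $\alpha=\cos t$ and $\beta=3\sin t$. Its equilibrium states equal $\kappa\cos^3t$ on each of the $k+1$ intervals cut out by the zeros of $\cos t$. The constant $\kappa$ vanishes on the first interval and is arbitrary on each of the others. The equilibria thus form a space of dimension $k$. ∎

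## III. Characterization of Generic Equilibrium Sets

A *crossing* of a game in $\mathcal G$ is a zero of $\det R$. It is *simple* if it lies in $(0,T)$ and is a simple zero. At a simple crossing $t_j$, the matrix $R$ has rank $m-1$. Its right and left null vectors $v_j,w_j$ can be normalized by $w_j^\top\dot R(t_j)v_j=1$. If all the crossings $t_1<\dots<t_k$ are simple, the adjugate formula gives
$$R(t)^{-1}=\sum_{j=1}^k\frac{v_jw_j^\top}{t-t_j}+R_\circ(t),\qquad R_\circ\text{ bounded}.\tag{4}$$

**Definition 2.** The *exponent* of a simple crossing is $\lambda_j=-w_j^\top C(t_j)G(t_j)v_j$. A game in $\mathcal G$ is *regular* if all its crossings are simple and no exponent equals $1/2$. The *sign* $s_j$ is $+1$ if $\lambda_j>1/2$ and $-1$ if $\lambda_j<1/2$. The signs drive the walk
$$\rho_0=nd,\qquad \rho_j=\min\{N,\max\{0,\rho_{j-1}+s_j\}\}.$$
The *index* and the *defect* of the game are
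$$\nu=\sum_{j=1}^ks_j,\qquad c=\#\{j:s_j=-1,\ \rho_{j-1}=0\}+\max\{0,nd-\rho_k\}.$$

**Theorem 1 (Generic Equilibrium Sets).** *There is an open dense set $\mathcal G^*\subset\mathcal G$ of regular games on which the following hold.*

1. *If $c>0$, there is no Nash equilibrium.*
2. *If $c=0$, the Nash equilibria form an affine subspace of $L^2$ of dimension $\nu$. If also $\nu=0$, the unique equilibrium depends continuously on the game.*
3. *The equilibria are non-degenerate if there is no crossing, and degenerate otherwise.*

The proof has three parts. We find a convenient dense class of games, compute the index of $d\omega$ between suitable spaces, and then compute its generic kernel.

**Lemma 1.** *Regular games form an open set on which the sequence of signs is locally constant. The regular games with the following properties are dense in $\mathcal G$:*

*(a) the coefficients are polynomials, and no exponent is an integer;*

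*(b) neither the system $\dot z=Fz,\ Cz=0$ nor the system $\dot\psi=-F^\top\psi,\ G^\top\psi=0$ has a nonzero solution on any interval.*

*Proof.* Simple crossings and their exponents depend continuously on the game, which gives the first claim. For density, start from a game with polynomial coefficients.

Adding $\operatorname{diag}(\delta_1,\dots,\delta_m)$ to every $R_i$ adds it to $R$. The leading principal minors then satisfy $\mu_l=\mu_l^0+\delta_l\mu_{l-1}$, where $\mu_0=1$ and $\mu_l^0$ depends only on $\delta_1,\dots,\delta_{l-1}$. Suppose the zeros of $\mu_{l-1}$ in $[0,T]$ are simple and interior. At each of them, $\dot\mu_l\ne0$ for all but one value of $\delta_l$. Elsewhere, the zeros of $\mu_l$ are simple whenever $-\delta_l$ is a regular value of $\mu_l^0/\mu_{l-1}$. Excluding two more values of $\delta_l$ avoids zeros at the endpoints. By induction, arbitrarily small $\delta_l$ make all crossings simple.

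Next add constant matrices to $B$ and the $S_i$, which leaves $R$ unchanged. By (2), each $\lambda_j$ is a polynomial in these constants. To see that it is nonconstant, choose $i$ with $w=E_iw_j\ne0$. The vector $v_j$ is not parallel to $w$, because $R(t_j)v_j=0$ and the $i$th diagonal block is invertible. Evaluate the quadratic part of $-\lambda_j$ at constants with $S_iB=wv_j^\top$ and $S_l=0$ for $l\ne i$. The result is $|w|^2|v_j|^2-(w^\top v_j)^2>0$. Hence almost every perturbation gives $2\lambda_j\notin\mathbb Z$ for all $j$.

For polynomial coefficients, (b) is equivalent to nonsingularity of the observability Gramian of $(F,C)$ and the controllability Gramian of $(F,G)$ on $[0,T]$. It holds if $A=Q_i=0$ and the entries of $B,S_1,\dots,S_n$ are distinct powers of $t$. Join our coefficients to these by a line segment. The Gramian determinants are analytic along the segment and not identically zero, so (b) holds at points arbitrarily close to our game. ∎

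For a regular game, let $X=\{u\in L^2:Ru\in H^1\}$, with norm $\|Ru\|_{H^1}$. Let $L:X\to H^1$ be the restriction of $d\omega$. By (1), every zero of $\omega$ and every element of $\ker d\omega$ lies in $X$.

**Proposition 1 (Index).** *For a regular game, $L$ is Fredholm of index $\nu$. Near any regular game, there are isomorphisms identifying the spaces $X$ and $H^1$ with fixed spaces, under which $L$ and $\omega(0)$ depend continuously in norm on the game.*

*Proof.* Put $\mathcal H_j\phi(t)=(t-t_j)^{-1}\int_{t_j}^t\phi$, which is bounded on $L^2$ by (A1). By (4), multiplication by $R$ maps $X$ isomorphically onto
$$Y=\{y\in H^1:w_j^\top y(t_j)=0\text{ for all }j\},$$
and
$$R^{-1}y=\sum_jv_jw_j^\top\mathcal H_j\dot y+R_\circ y\qquad(y\in Y).\tag{5}$$
For $u=R^{-1}y$, differentiating (1) gives
$$\tfrac{d}{dt}Lu=\dot y+CGR^{-1}y+(\dot C+CF)z.$$

The last term is compact as a map $Y\to L^2$, and so is multiplication by any bounded function. Choose disjoint intervals $I_j$ with $t_j$ in their interiors. Modulo compact operators,
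$$\tfrac d{dt}LR^{-1}=\mathcal T\circ\tfrac d{dt}\big|_Y,\qquad \mathcal T=I+\sum_j\mathbf 1_{I_j}\,C(t_j)G(t_j)v_jw_j^\top\mathcal H_j .$$

The operator $\mathcal T$ is the identity outside the $I_j$, and it acts separately on the two sides of $t_j$ in $I_j$. On each side it fixes functions with values in $w_j^\perp$, and it acts on the component $w_j^\top\phi$ as $I-\lambda_j\mathcal H_j$. By (A1), each side contributes index $1$ if $s_j=+1$ and index $0$ otherwise. Thus $\mathcal T$ has index $k+\nu$.

Differentiation has index $m$ on $H^1$ and index $m-k$ on $Y$. Therefore $L$ is Fredholm, and $m+\operatorname{ind}L=(k+\nu)+(m-k)$.

For the second claim, let $t_j'$ be the crossings of a nearby game. Put $\theta(t)=t+\sum_j(t_j'-t_j)\chi_j(t)$, where the $\chi_j$ are fixed smooth bump functions with disjoint supports in $(0,T)$, equal to $1$ near $t_j$. Composition with $\theta$ is an isomorphism of $L^2$ and of $H^1$. It transforms (1) into a system of the same form with coefficients
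$$R\circ\theta,\quad C\circ\theta,\quad \dot\theta\,F\circ\theta,\quad \dot\theta\,G\circ\theta .$$
These coefficients and $\omega(0)\circ\theta$ vary continuously in $C^2$, and the crossings are now fixed.

The function $\det(R\circ\theta)/\prod_j(t-t_j)$ has no zeros and varies continuously in $C^1$. By the adjugate formula and partial fractions, $v_j$, $w_j$ and $R_\circ\in L^\infty$ can be chosen continuously. Hence the right side of (5) is a norm-continuous family of operators $H^1\to L^2$. Finally, $Y$ is the kernel of $k$ independent functionals that vary continuously, so it can be identified continuously with a fixed space. ∎

**Proposition 2 (Generic Kernel).** *The regular games with $\dim\ker L=\nu+c$ are dense in $\mathcal G$.*

*Proof.* Start from a game as in Lemma 1, and put $\mathcal A=F-GR^{-1}C$. Call a continuous function $z$ on an interval *admissible* if $\dot z=\mathcal Az$ away from the crossings and $u=-R^{-1}Cz$ is square integrable. Then $\ker L$ is isomorphic to the space of admissible $z$ on $[0,T]$ that satisfy the boundary conditions in (1).

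*Step 1: passage through a crossing.* The residue of $\mathcal A$ at $t_j$ is $-Gv_jw_j^\top C$. It has eigenvalue $\lambda_j\notin\mathbb Z$ on the vector $z_j=G(t_j)v_j$, and it vanishes on the hyperplane $K_j=\ker w_j^\top C(t_j)$. By (A2), the solutions on either side of $t_j$ are
$$z(t)=\Pi_j(t)\big(\bar z+\kappa|t-t_j|^{\lambda_j}z_j\big),\qquad \bar z\in K_j,\ \kappa\in\mathbb R,$$
where $\Pi_j$ is analytic and $\Pi_j(t_j)=I$.

By (4), the first term contributes a bounded control. The second contributes a control of exact order $|t-t_j|^{\lambda_j-1}$ when $\kappa\neq0$. Hence an admissible solution has the same $\bar z$ on both sides. Its two constants $\kappa_-,\kappa_+$ are arbitrary if $s_j=+1$, and both vanish if $s_j=-1$.

Fix times $t_j^-<t_j<t_j^+$ close to $t_j$, and put $t_0^+=0$ and $t_{k+1}^-=T$. Define
$$W_j=\begin{cases}\Pi_j(t_j^-)\,\mathbb Rz_j,&s_j=+1,\\ \Pi_j(t_j^-)K_j,&s_j=-1,\end{cases}\qquad W_{k+1}=\{z:p_i=P_ix\text{ for all }i\}.$$
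Let $\Phi_j$ be the transition matrix of $\mathcal A$ across the gap $[t_{j-1}^+,t_j^-]$.

*Step 2: general position.* Let $V,W\subset\mathbb R^N$ be subspaces. We claim that an arbitrarily small perturbation of the $R_i$, supported inside the $j$th gap, achieves
$$\dim(\Phi_jV+W)=\min\{N,\dim V+\dim W\}.\tag{6}$$

If (6) fails, the induced map $V\to\mathbb R^N/W$ has a nonzero kernel vector $z^0$, and there is a nonzero $\psi^0$ orthogonal to $\Phi_jV+W$. Solve $\dot z=\mathcal Az$ forward from $z^0$, and solve $\dot\psi=-\mathcal A^\top\psi$ backward from $\psi^0$. Put
$$\hat u=R^{-1}Cz,\qquad \hat w=R^{-\top}G^\top\psi.$$
If either function vanished on an interval, Lemma 1(b) would be violated. So both are nonzero at some interior time $t^*$ of the gap.

Let $\Sigma=(\hat w\hat u^\top+\hat u\hat w^\top)(t^*)$, so that $\hat w^\top\Sigma\hat u>0$ near $t^*$. Add $\delta\chi(t)\Sigma$ to every $R_i$, where $\chi\ge0$ is a narrow bump at $t^*$. Variation of constants gives
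$$\frac{d}{d\delta}\Big|_{\delta=0}(\psi^0)^\top\Phi_jz^0=\int\chi\,\hat w^\top\Sigma\hat u\,dt>0.$$
The Schur complement of a maximal invertible block of the induced map is therefore nonzero for small $\delta\ne0$. Hence its rank increases. Property (b) does not involve the $R_i$, so we may repeat the argument until (6) holds.

*Step 3: counting.* Let $Z_j$ be the space of admissible solutions on $[0,t_j^+]$ with $x(0)=0$, and let $V_j$ be the space of their values at $t_j^+$. Both have dimension $nd$ for $j=0$. For $j=1,\dots,k+1$ in turn, arrange (6) with $V=V_{j-1}$ and $W=W_j$. This changes neither the earlier spaces nor the analysis in Step 1.

Suppose that $\dim V_{j-1}=\rho_{j-1}$.

- If $s_j=+1$, every solution continues, with one new free constant. Thus $\dim Z_j=\dim Z_{j-1}+1$. The crossing forgets $\kappa_-$ and frees $\kappa_+$, so $\dim V_j=\dim(\Phi_jV_{j-1}+W_j)=\rho_j$.
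- If $s_j=-1$, a solution continues exactly when its value at $t_j^-$ lies in the hyperplane $W_j$, and the continuation is unique. Thus $\dim V_j=\dim(\Phi_jV_{j-1}\cap W_j)=\rho_j$. The dimension of $Z_j$ drops by one, unless $\rho_{j-1}=0$, in which case it is unchanged.

Since $\dim W_{k+1}=d$, the terminal condition imposes $\min\{nd,\rho_k\}$ independent equations. Consequently
$$\dim\ker L=nd+\nu+\#\{j:s_j=-1,\ \rho_{j-1}=0\}-\min\{nd,\rho_k\}=\nu+c.\qquad∎$$

*Proof of Theorem 1.* By Proposition 1 and (A3), $\dim\ker L$ is upper semicontinuous on regular games, while $\nu+c$ is locally constant. Proposition 2 therefore gives $\dim\ker L\ge\nu+c$ for every regular game. It follows that the dense set $\mathcal U$ on which equality holds is open. On $\mathcal U$, the range of $L$ has codimension $c$.

Let $\mathcal G^*$ consist of the games in $\mathcal U$ for which either $c=0$ or $\omega(0)\notin\operatorname{ran}L$. Changing the $r_i$ adds an arbitrary $C^2$ function to $\omega(0)$ and does not change $L$. Since $C^2$ is dense in $H^1$, the set $\mathcal G^*$ is dense. If $\omega(0)\notin\operatorname{ran}L$, the operator $(u,\delta)\mapsto Lu+\delta\omega(0)$ has corank $c-1$. By (A3) its corank stays below $c$ for nearby games, so $\mathcal G^*$ is open.

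The equilibria are the solutions of $Lu=-\omega(0)$, which proves claim 1 and the first part of claim 2. If $c=\nu=0$, then $L$ is invertible. Continuity follows from Proposition 1, because the time change used there acts strongly continuously on $L^2$.

Without crossings, $d\omega$ is an invertible multiplication operator plus a compact operator. On $\mathcal G^*$ it is also injective, so it is an isomorphism. If there is a crossing, the functions $u_\delta=\delta^{-1/2}\mathbf 1_{[t_1,t_1+\delta]}v_1$ have constant norm and converge weakly to zero as $\delta\to0$. Also $Ru_\delta\to0$ in $L^2$. Hence $d\omega\,u_\delta\to0$, and $d\omega$ is not an isomorphism. ∎

**Corollary 1.** *For all $T>0$, $n\ge2$ and $d,m_i\ge1$, every finite sequence of signs occurs on a nonempty open subset of $\mathcal G^*$. In particular, each of the following holds on a nonempty open subset of $\mathcal G$:*

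1. *the equilibria form an affine space of any prescribed dimension $k\ge1$;*
2. *there is no equilibrium;*
3. *there is exactly one equilibrium, it depends continuously on the game, and it is degenerate.*

*Proof.* In game (3), the exponent at a simple zero of $\alpha$ is $-\beta/\dot\alpha$, so the exponents can be prescribed freely. Additional state and control coordinates can be adjoined without coupling, each new control having a positive quadratic cost for its owner. Now apply Lemma 1 and Theorem 1. The three cases come from the sequences $(+1,\dots,+1)$, $(-1)$ and $(+1,-1)$. ∎

The index alone does not decide existence. The sequence $(+1,+1,-1,-1)$ has $\nu=0$. Its defect is $1$ when $d=1$ and $0$ when $d\ge2$.

**Example 1 (Drifting Coupling: LQ Perturbations).** The game $\Gamma_k$ has $k$ crossings, all with exponent $3$. Thus $c=0$ and $\dim\ker L=k=\nu$, so $\Gamma_k\in\mathcal G^*$. Every nearby LQ game has exactly a $k$-dimensional affine space of equilibria, none of which is isolated. ∎

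**Remark 2.** Positive signs require interaction that is neither purely adversarial nor purely cooperative. In a two-player zero-sum game, $R+R^\top$ is positive-definite, so there is no crossing. If all players share one cost, then $R$ is symmetric and $CG$ is skew-symmetric, so every exponent is zero. By (2), the exponents also vanish if all $S_i=0$.

## IV. Structural Stability of a Continuum

We now leave the LQ class. A *perturbation of size at most $\varepsilon$* of $\Gamma_k$ changes $x_0$ by at most $\varepsilon$. It also adds to $h,\ell_1,\ell_2$ arbitrary $C^4$ functions of $(t,x,u_1,u_2)$, and to $g_1,g_2$ arbitrary $C^4$ functions of $x$. These functions and their derivatives up to order four are bounded by $\varepsilon$.

**Theorem 2 (Persistence).** *For every $k\ge1$ there is $\varepsilon>0$ with the following property. For every perturbation of $\Gamma_k$ of size at most $\varepsilon$, there is a continuous injection*
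$$[-1,1]^k\to C([0,T],\mathbb R^2),\qquad \xi\mapsto u^\xi,$$
*such that the state driven by $u^\xi$ satisfies $x(j\pi)=\xi_j$ for $j=1,\dots,k$, and*
$$f_i(u_i',u^\xi_{-i})\ge f_i(u^\xi)+\tfrac14\|u_i'-u_i^\xi\|_{L^2}^2\qquad(u_i'\in L^2,\ i=1,2).\tag{7}$$
*In particular, every $u^\xi$ is a strict global Nash equilibrium, and none is isolated.*

Proposition 1 does not apply directly, because the crossing times now depend on the unknown equilibrium. We treat them as unknowns and solve outward from each one.

*Proof.* The game $\Gamma_k$ is unchanged when $x$ and $u$ are multiplied by $\delta$ and the costs by $\delta^2$. This rescaling changes the size of a perturbation by a bounded factor. It therefore suffices to treat $\xi$ in some small cube $[-\delta,\delta]^k$ that does not depend on the perturbation. We extend the perturbation to a slightly larger time interval, with comparable bounds.

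*Step 1: reduction.* Let $H_i=\ell_i+p_ih$. We seek a continuous solution of
$$\dot x=h,\quad \dot p_i=-\partial_xH_i,\quad \partial_{u_i}H_i=0,\quad x(0)=x_0,\quad p_i(T)=g_i'(x(T)).\tag{8}$$
Write $z=(x,p_1,p_2)$ and $y=u_2$, and restrict to $|(z,y)|\le1$. The equation $\partial_{u_2}H_2=0$ determines $u_1=y+p_2+O(\varepsilon)$, where the error is measured in $C^3$. The remaining equations take the form
$$\dot z=\mathcal F(t,z,y),\qquad \mathcal E(t,z,y)=0.\tag{9}$$
The pair $(\mathcal E,\mathcal F)$ is within $O(\varepsilon)$, in $C^3$, of
$$\mathcal E_0=y\cos t+3x\sin t+p_2,\qquad \mathcal F_0=\big(y,\,-3(y+p_2)\sin t,\,0\big).$$
We regard $(\mathcal E,\mathcal F)$ as a parameter in the Banach space $C^3$.

*Step 2: crossing points.* Put $t_j=(j-\tfrac12)\pi$. Near $(t_j,0,0)$, consider the points $q_0=(\tau,z_0,y_0)$ at which
$$\mathcal E=0,\qquad \mathcal E_y=0,\qquad \mathcal E_t+\mathcal E_z\mathcal F=0.\tag{10}$$
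In the unperturbed game, the three left sides are $\mathcal E_0$, $\cos t$ and $2y\sin t+3x\cos t$. Their Jacobian in $(x,t,y)$ at $(t_j,0,0)$ is $\sin t_j\cdot\operatorname{diag}(3,-1,2)$.

Hence (10) determines $q_0$ as a $C^1$ function of $(\mathcal E,\mathcal F)$ and of the costate part $\mathbf p\in\mathbb R^2$ of $z_0$. In the unperturbed game, $\tau=t_j$, $y_0=0$, and $z_0$ is linear in $\mathbf p$.

*Step 3: solutions issuing from a crossing point.* Fix $\bar t\in\{(j-1)\pi,j\pi\}$ and put $\Lambda=\bar t-\tau$. We look for a solution of (9) between $\tau$ and $\bar t$ of the form
$$(t,z,y)=q(\sigma)=q_0+\sigma\eta(\sigma),\qquad \eta=(\Lambda,\zeta,\phi),\qquad 0\le\sigma\le1,$$
where $\zeta\in C([0,1],\mathbb R^3)$ and $\phi\in C([0,1],\mathbb R)$. The differential equation becomes
$$\zeta(\sigma)-\Lambda\int_0^1\mathcal F(q(a\sigma))\,da=0.\tag{11}$$

By (10), we have $\mathcal E(q_0)=0$ and $D\mathcal E(q_0)\eta=\mathcal E_z(q_0)(\zeta-\Lambda\mathcal F(q_0))$. When (11) holds, Taylor's formula therefore gives $\mathcal E(q(\sigma))=\sigma^2\mathcal N(\sigma)$, where
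$$\begin{aligned}\mathcal N(\sigma)={}&\Lambda\,\mathcal E_z(q_0)\int_0^1\!\!\int_0^1a\,D\mathcal F\big(q_0+ab\sigma\,\eta(a\sigma)\big)\,\eta(a\sigma)\,db\,da\\&+\int_0^1(1-b)\,D^2\mathcal E\big(q_0+b\sigma\,\eta(\sigma)\big)[\eta(\sigma),\eta(\sigma)]\,db.\end{aligned}$$
We take this formula as the definition of $\mathcal N$ for all small $(\zeta,\phi)$. We then solve the system
$$\text{(11)},\qquad \mathcal N=0,\qquad x|_{\sigma=1}=\bar x\tag{12}$$
for $(\zeta,\phi)$, with parameters $(\mathbf p,\bar x,\mathcal E,\mathcal F)$. By (A4), the system is $C^1$ in the unknowns and the parameters.

At the parameter $(0,0,\mathcal E_0,\mathcal F_0)$, the system is linear in $(\zeta,\phi)$. We show that this linear map is invertible. The left side of (11) depends on $\zeta$ through the identity plus a nilpotent operator, so we can eliminate $\zeta$. This gives $p_2=0$, $y=\sigma\phi$, $x=\Lambda\int_0^\sigma a\phi(a)\,da$ and $\Lambda=\pm\pi/2$. Moreover,
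$$\sigma^2\mathcal N=y\cos t+3x\sin t=-\frac{\sin t_j}{\Lambda}\,\sin^4(\Lambda\sigma)\,\frac{d}{d\sigma}\frac{x}{\sin^3(\Lambda\sigma)}.\tag{13}$$

Given any continuous $\mathcal N$ and any $\bar x$, the only candidate for $x$ is
$$x(\sigma)=\sin^3(\Lambda\sigma)\left[\frac{\bar x}{\sin^3\Lambda}+\Lambda\sin t_j\int_\sigma^1\frac{a^2\mathcal N(a)}{\sin^4(\Lambda a)}\,da\right].$$
For every continuous $g$, we have $\sigma\int_\sigma^1g(a)a^{-2}\,da\to g(0)$ as $\sigma\to0$. Hence $x/\sigma^2$ is continuous on $[0,1]$. The function $(\cos t)/\sigma$ is continuous and nonzero there, so (13) shows that $\phi=y/\sigma$ is continuous too. Thus $\phi\mapsto(\mathcal N,\bar x)$ is a bounded bijection, as required.

The implicit function theorem now gives a unique small solution of (12), which depends on the parameters in a $C^1$ manner. Denote its costate at time $\bar t$ by $\Psi_j^-(\mathbf p,\bar x)$ if $\bar t=(j-1)\pi$, and by $\Psi_j^+(\mathbf p,\bar x)$ if $\bar t=j\pi$.

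*Step 4: matching.* Put $\xi_0=x_0$. Given $\mathbf p_1,\dots,\mathbf p_k$, use on either side of the $j$th crossing the solutions with parameters $(\mathbf p_j,\xi_{j-1})$ and $(\mathbf p_j,\xi_j)$. They agree at the crossing. The costates are continuous and satisfy the terminal condition exactly when
$$\Psi_j^+(\mathbf p_j,\xi_j)=\Psi_{j+1}^-(\mathbf p_{j+1},\xi_j)\quad(j<k),\qquad \Psi_k^+(\mathbf p_k,\xi_k)=\big(g_1'(\xi_k),g_2'(\xi_k)\big).\tag{14}$$
These are $2k$ equations in the $2k$ unknowns $\mathbf p_1,\dots,\mathbf p_k$.

In the unperturbed game, the equations are linear. Consider a small solution with $\xi=0$. It has $p_2\equiv0$, so on each piece $x$ is a multiple of $\cos^3t$ that vanishes at $\bar t$. Hence $x=y=0$, and then $p_1=0$. The Jacobian of (14) is therefore invertible.

A second application of the implicit function theorem solves (14) for all small $\xi$ and all small perturbations. At each time $j\pi$, the two one-sided values of $y$ agree, because both solve $\mathcal E=0$ and $\mathcal E_y$ is close to $\pm1$ there. We obtain a continuous solution of (8) with $|p_i|\le1$ and $x(j\pi)=\xi_j$. It depends continuously on $\xi$ in the uniform norm.

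*Step 5: optimality.* Let player $i$ deviate by $\Delta u\in L^2$, and let $\Delta x$ be the resulting change of state. Integrating by parts and using (8), the change in $f_i$ equals
$$\int_0^T\big(\Delta H_i-\partial_xH_i\,\Delta x-\partial_{u_i}H_i\,\Delta u\big)\,dt+\Delta g_i-g_i'\,\Delta x(T).$$
Here $p_i$ is held fixed, and the derivatives are evaluated along $u^\xi$.

The perturbation contributes $O(\varepsilon)(\|\Delta u\|_{L^2}^2+\|\Delta x\|_\infty^2)$ to this Taylor remainder. The unperturbed data contribute $\frac12\|\Delta u\|_{L^2}^2$, together with $3\int\Delta x\,\Delta u\,\sin t\,dt$ when $i=1$. Gronwall's inequality gives $\|\Delta x\|_\infty=O(\varepsilon)\|\Delta u\|_{L^2}$ for $i=1$, and $\|\Delta x\|_\infty=O(1)\|\Delta u\|_{L^2}$ for $i=2$. In both cases, the change in cost is at least $(\frac12-O(\varepsilon))\|\Delta u\|_{L^2}^2$. This proves (7). ∎

## V. Inducing a Nash Equilibrium

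In the static example of [1], a planner isolates a target by charging each player $a/2$ times the squared deviation from it, and every $a>0$ suffices. In the dynamic version there is a positive threshold.

**Example 1 (Drifting Coupling: Cost of Isolation).** Suppose the planner wants the equilibrium $u=0$ of $\Gamma_k$ and adds $\frac a2u_i^2$ to $\ell_i$, where $a\ge0$. The equilibrium conditions become
$$u_1=(1+a)u_2,\qquad \alpha_a\dot x+3x\sin t=0,\qquad \alpha_a=\det R=\cos t+(1+a)^2-1.$$
Between zeros of $\alpha_a$, the solutions are multiples of $\alpha_a^3$.

If $a<\sqrt2-1$, then $\alpha_a$ has $k$ simple zeros, each with exponent $3$. The kernel of $L$ has dimension $k=\nu$, so the game lies in $\mathcal G^*$. Its equilibria form a $k$-dimensional affine space, and so do those of every nearby LQ game.

If $a>\sqrt2-1$, there is no crossing and $d\omega$ is injective. The target is then the unique equilibrium, and it is non-degenerate. ∎

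The obstruction is not specific to quadratic charges. By Theorem 2, every sufficiently $C^4$-small change to the running and terminal costs leaves a continuum of equilibria.

## VI. Discussion

The isolation and stability theorems of [1] hold in infinite dimensions, but their hypothesis is not generic in time-varying open-loop differential games. Within $\mathcal G$, Theorem 1 shows that it generically holds exactly when the instantaneous matrix $R(t)$ is invertible throughout the horizon. Otherwise, the signs of the crossings determine whether equilibria exist and the dimension of the set they form. Corollary 1 also shows that non-degeneracy is not necessary for an equilibrium to be unique and stable under perturbations of the coefficients.

Our results concern perturbations of the dynamics and costs that are smooth in time. They make no claim about perturbations that jump in time, or about arbitrary perturbations of the functionals $f_i$ on $L^2$. LQ games restricted to constant coefficients generically have no crossing. Theorem 2 constructs a family of equilibria but does not describe all equilibria of the perturbed game, and we leave the nonlinear analogue of Theorem 1 open.

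## Appendix: Mathematical Preliminaries

**(A1) Hardy operators.** On $L^2(0,b)$, define
$$J_\lambda g(t)=t^{\lambda-1}\int_0^t\tau^{-\lambda}g(\tau)\,d\tau\quad(\lambda<\tfrac12),\qquad J_\lambda g(t)=-t^{\lambda-1}\int_t^b\tau^{-\lambda}g(\tau)\,d\tau\quad(\lambda>\tfrac12).$$
These operators are bounded, by Hardy's inequalities [17, Thm. 330]. Put $\mathcal H=J_0$. Then $I-\lambda\mathcal H$ is invertible for $\lambda<1/2$, and it is onto with a one-dimensional kernel for $\lambda>1/2$ (compare [14]).

Indeed, with $y=\int_0^t\phi$, the equation $\phi-\lambda\mathcal H\phi=g$ reads $\dot y-\lambda y/t=g$. The function $y=tJ_\lambda g$ solves it, lies in $H^1$, and vanishes at $0$. The homogeneous solution $t^\lambda$ lies in $H^1$ and vanishes at $0$ exactly when $\lambda>1/2$.

**(A2) Regular singular points** [18, Ch. 4]. Suppose that $\mathcal A(t)-M/t$ is analytic near $0$, and that no two eigenvalues of $M$ differ by a nonzero integer. Then there is an analytic matrix function $\Pi$, with $\Pi(0)=I$, such that $\Pi(t)|t|^M$ is a fundamental matrix of $\dot z=\mathcal Az$ on each side of $0$.

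**(A3) Fredholm operators** [19, Ch. IV]. The index is additive under composition and invariant under compact perturbations. If a product of two bounded operators and one of its factors are Fredholm, so is the other factor. The dimensions of the kernel and cokernel of a Fredholm operator do not increase under perturbations of sufficiently small norm.

**(A4) Composition** [20, §2.4]. Let $K$ be a compact metric space, and let $\Omega$ be a compact convex subset of Euclidean space. The map $(\Xi,q)\mapsto\Xi\circ q$, from $C^1(\Omega)\times C(K,\operatorname{int}\Omega)$ to $C(K)$, is continuously differentiable.
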